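\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\pr{\textup{pr}}
\def\PN{\textup{PN}}
\def\PC{\textup{PC}}

\begin{document}

\title{A short proof of the identification formula and the sharp bounds for the probability of necessity with ordinal outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The probability of necessity describes what would have happened without treatment to a treated unit with a known outcome. For ordinal outcomes, Zhang, Geng, Li and Ding identified it under an incremental effect assumption, and gave sharp bounds with and without monotonicity. We give short, self-contained proofs of all three theorems. The main simplification concerns the bounds under monotonicity, for which the original argument uses nine matrix constructions. We replace them by one rule: assign the treated outcomes in increasing order, and save the units of interest until the observed level is reached. This rule also yields explicit sharp bounds for every counterfactual event, a case that the original paper left to linear programming.
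\end{abstract}

\section{Introduction to the probability of necessity and its sharp bounds}

Attributing an observed outcome to a treatment requires the joint distribution of two potential outcomes, whereas data reveal at most their margins. For binary outcomes, \citet{pearl1999} and \citet{tian2000} determined what the margins say about the probability of necessity. \citet{zhang2025} treated ordinal outcomes in three theorems. The first identifies the probability of necessity when the treatment raises each outcome by zero or one level. The second gives sharp bounds when the effect is unrestricted. The third gives sharp bounds for two types of events under monotonicity, that is, when the treatment lowers no outcome.

The first two theorems are the easier ones. \citet{zhang2025} proved the first by solving a linear system for the whole joint distribution; see \citet{hashimoto2026} and \citet{koch2026} for more general identifying restrictions. The second is a case of the Fr\'echet bounds, for which \citet{demuru2026} gave a short sharpness proof through a $2\times 2$ table. The difficulty lies in the third, because the extremal joint distribution must be a triangular matrix. The original proof of sharpness distinguishes nine cases, and completes partially filled matrices by a lemma that does not preserve triangularity.\footnote{Section numbers and comments on the proofs of \citet{zhang2025} refer to the arXiv version.}

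We prove all three theorems without using any outside result. For the first, one identity between events replaces the linear system. For the second, our proof is about as short as that of \citet{demuru2026}, and we claim no improvement on it. For the third, one inclusion of events gives the bound, and one construction attains it. The proof becomes shorter because we prove more. We treat all counterfactual events at once, so the lower bound for an event follows from the upper bound for its complement. To our knowledge, the resulting formula for general events is new.

The closest earlier arguments concern couplings of ordered random variables. \citet{arnold2020} obtained sharp pointwise bounds on the joint distribution function of an ordered pair, and \citet{nutz2022} characterized the coupling that attains the lower one. \citet{chaoge2026} gave sharp bounds under monotonicity on a probability of necessity defined by two thresholds. As in our formula, a minimum over gaps between the marginal distribution functions appears in these results. They bound the probability of a quadrant, however, whereas we need the probability of an arbitrary set of cells in one row. \citet{cote2026} bounded the probability that a nonnegative effect exceeds a threshold by matching atoms one at a time, with each match chosen to hinder later ones as little as possible. Our construction applies the same greedy principle to a different objective.

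\section{Potential outcomes and the probability of necessity with ordinal outcomes}

\subsection{Defining the target and its sharp bounds}

We use the setting of \citet{zhang2025}. The treatment $Z$ is binary, the potential outcomes $Y_1$ and $Y_0$ take values in $\{0,\ldots,J-1\}$, and we observe $Y=Y_Z$. Write $P(\cdot)=\pr(\cdot\mid Z=1)$ and
\[
a_k=P(Y_1=k)=\pr(Y=k\mid Z=1),\qquad b_k=P(Y_0=k).
\]
Let $\omega_0$ be an event determined by $Y_0$, with complement $\bar\omega_0$. Set $c_\ell=1$ if $\omega_0$ occurs when $Y_0=\ell$, and $c_\ell=0$ otherwise. Fix a level $y$ with $a_y>0$. The probability of necessity is
\[
\PN(\omega_0,y)=\pr(\omega_0\mid Z=1,Y=y)=\frac{P(\omega_0,\,Y_1=y)}{a_y}.
\]
The observed distribution gives the $a_k$'s. The $b_k$'s require further information, such as unconfoundedness or an external experiment.

\begin{assumption}[known counterfactual margin]\label{as:margin}
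The probabilities $b_0,\ldots,b_{J-1}$ are identifiable.
\end{assumption}

We call bounds \emph{sharp} if the interval between them is exactly the set of values of $\PN(\omega_0,y)$ over all joint distributions of $(Y_1,Y_0)$ given $Z=1$ that have these margins and satisfy the stated assumptions.

\subsection{Relating the margins to the probability of crossing a level}

Define
\[
\delta_k=P(Y_0<k)-P(Y_1<k)=\sum_{j<k}(b_j-a_j)\qquad(k=0,\ldots,J),
\]
so that $\delta_0=\delta_J=0$. This is the distributional causal effect of \citet{ju2010} among the treated units. It is itself a probability under the following assumption.

\begin{assumption}[monotonicity]\label{as:mono}
$Y_0\le Y_1$.
\end{assumption}

\begin{lemma}\label{lem:cross}
Under Assumption \ref{as:mono}, $\delta_k=P(Y_0<k\le Y_1)\ge 0$ for every $k$.
\end{lemma}

Lemma \ref{lem:cross} is the familiar identity for binary outcomes \citep{pearl1999}, applied to the outcome dichotomized at $k$.

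\section{Identification and partial identification from the margins}

\subsection{Identification under incremental effects}

\citet{zhang2025} strengthened monotonicity as follows.

\begin{assumption}[monotonic incremental treatment effect]\label{as:incr}
$Y_1-Y_0\in\{0,1\}$.
\end{assumption}

\begin{theorem}[Theorem 1 of \citealp{zhang2025}]\label{thm:id}
Under Assumptions \ref{as:margin} and \ref{as:incr}, with $c_{-1}=0$,
\[
\PN(\omega_0,y)=c_y+\frac{(c_{y-1}-c_y)\,\delta_y}{a_y}.
\]
\end{theorem}

With $J=2$, Theorem \ref{thm:id} gives $\PN(Y_0=0,1)=\delta_1/a_1=1-b_1/a_1$, in agreement with \citet{tian2000}.

\subsection{Sharp bounds with and without monotonicity}

Without Assumption \ref{as:incr}, the margins generally determine only an interval. We first leave the effect unrestricted.

\begin{theorem}[Theorem 2 of \citealp{zhang2025}]\label{thm:free}
Under Assumption \ref{as:margin}, the following bounds are sharp:
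\[
\max\left\{0,\,1-\frac{P(\bar\omega_0)}{a_y}\right\}
\le \PN(\omega_0,y)\le
\min\left\{1,\,\frac{P(\omega_0)}{a_y}\right\},
\]
where $P(\omega_0)=\sum_\ell c_\ell b_\ell=1-P(\bar\omega_0)$.
\end{theorem}

Monotonicity limits how much of $\omega_0$ is available to the level $Y_1=y$. Define
\begin{equation}\label{eq:m}
m_k(\omega_0)=\delta_k+P(\omega_0,\,k\le Y_0\le y)=\delta_k+\sum_{\ell=k}^{y}c_\ell b_\ell,
\qquad
M(\omega_0)=\min_{0\le k\le y}m_k(\omega_0).
\end{equation}
Our main result says that the only change to Theorem \ref{thm:free} is to replace $P$ by $M$.

\begin{theorem}\label{thm:mono}
Under Assumptions \ref{as:margin} and \ref{as:mono}, the following bounds are sharp for every $\omega_0$:
\[
\max\left\{0,\,1-\frac{M(\bar\omega_0)}{a_y}\right\}
\le \PN(\omega_0,y)\le
\min\left\{1,\,\frac{M(\omega_0)}{a_y}\right\}.
\]
\end{theorem}

As a check, take $J=2$, $y=1$ and $\omega_0=\{Y_0=0\}$. Then $M(\omega_0)=\delta_1$ and $M(\bar\omega_0)=b_1$, and both bounds equal the identified value $1-b_1/a_1$. For general $J$, evaluating \eqref{eq:m} gives the third theorem of \citet{zhang2025}.

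\begin{corollary}[Theorem 3 of \citealp{zhang2025}]\label{cor:cells}
Under Assumptions \ref{as:margin} and \ref{as:mono}, the bounds
\begin{equation}\label{eq:neq}
\max\left\{0,\,1-\frac{b_y}{a_y}\right\}\le \PN(Y_0\ne y,y)\le\min\left\{1,\,\frac{\delta_y}{a_y}\right\}
\end{equation}
are sharp. For $y'\le y$, so are the bounds
\begin{equation}\label{eq:cell}
\begin{aligned}
&\max\left\{0,\,\frac{a_y+P(Y_1<y')-P(Y_0\le y)+b_{y'}}{a_y}\right\}\\
&\qquad\le \PN(Y_0=y',y)\le
\min\left\{1,\,\frac{b_{y'}}{a_y},\,\min_{y'<k\le y}\frac{\delta_k}{a_y}\right\},
\end{aligned}
\end{equation}
where the inner minimum is omitted if $y'=y$.
\end{corollary}

For $y'>y$, monotonicity gives $\PN(Y_0=y',y)=0$ directly. All proofs are in the Supplementary material below.

\section{Illustration}

We illustrate the construction behind Theorem \ref{thm:mono} on a five-point scale, running from strong disagreement at $0$ to strong agreement at $4$. Consider ten hypothetical treated units with
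\[
(b_0,\ldots,b_4)=(2,2,2,2,2)/10,\qquad (a_0,\ldots,a_4)=(1,2,1,3,3)/10.
\]
Take $y=3$ and $\omega_0=\{Y_0\le 1\}$, so we ask whether a unit that agrees would have disagreed without treatment. Then $(\delta_0,\ldots,\delta_3)=(0,1,1,2)/10$. For $k=0,\ldots,3$, the values of $m_k(\omega_0)$ are $(4,3,1,2)/10$, and those of $m_k(\bar\omega_0)$ are $(4,5,5,4)/10$. Theorem \ref{thm:mono} gives the interval $[0,1/3]$. In comparison, Theorem \ref{thm:free} gives $[0,1]$, and adding the bounds \eqref{eq:cell} for $y'=0$ and $y'=1$ gives $[0,2/3]$.

\begin{table}[ht]
\centering
\caption{Attaining the upper bound. Each unit is shown by its value of $Y_0$, and the units in $\omega_0$ are in bold.}
\label{tab:run}
\medskip
\begin{tabular}{clll}
step $j$ & pool & given $Y_1=j$ & left over\\ \hline
0 & \textbf{0}, \textbf{0} & \textbf{0} & \textbf{0}\\
1 & \textbf{0}, \textbf{1}, \textbf{1} & \textbf{0}, \textbf{1} & \textbf{1}\\
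2 & \textbf{1}, 2, 2 & 2 & \textbf{1}, 2\\
3 & \textbf{1}, 2, 3, 3 & \textbf{1}, 2, 3 & 3\\
4 & 3, 4, 4 & 3, 4, 4 & none
\end{tabular}
\end{table}

Table \ref{tab:run} shows how $1/3$ is attained. Step $j$ assigns $Y_1=j$ within the pool of unassigned units with $Y_0\le j$. The steps before $y$ avoid $\omega_0$ when they can, and step $y$ prefers it. Step $1$ is the last step before $y$ that cannot avoid $\omega_0$. The mass $\delta_2$ that it leaves therefore lies in $\omega_0$ and survives until step $3$. This explains why the minimum in \eqref{eq:m} occurs at $k=2$.

\section{Discussion of the extension to the probability of causation}

Following \citet{dawid2014}, \citet{zhang2025} also studied the probability of causation $\PC(\omega_0,y)=\pr(\omega_0\mid Y_1=y)$. Our proofs use nothing about $P$ except its two margins and the stated restrictions on $Y_1-Y_0$. When $Z$ is randomized, the unconditional margins are identified and we may take $P=\pr$. This proves their three theorems on $\PC(\omega_0,y)$, and again extends the one under monotonicity to every $\omega_0$.

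\section*{Supplementary material}
\appendix

Section \ref{sec:id} proves Lemma \ref{lem:cross} and Theorem \ref{thm:id}. Section \ref{sec:bounds} proves Theorems \ref{thm:free} and \ref{thm:mono}. Section \ref{sec:cor} deduces Corollary \ref{cor:cells}. Section \ref{sec:gap}, which the proofs do not use, comments on the original sharpness argument.

\section{Proofs of Lemma \ref{lem:cross} and Theorem \ref{thm:id}}\label{sec:id}

\begin{proof}[Proof of Lemma \ref{lem:cross}]
Monotonicity gives $\{Y_1<k\}\subseteq\{Y_0<k\}$, and the difference of these events is $\{Y_0<k\le Y_1\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id}]
Under Assumption \ref{as:incr},
\[
\{Y_0=y-1,\,Y_1=y\}=\{Y_0<y\le Y_1\},
\]
which has probability $\delta_y$ by Lemma \ref{lem:cross}. On the rest of $\{Y_1=y\}$ we have $Y_0=y$. Hence $P(\omega_0,Y_1=y)=c_{y-1}\delta_y+c_y(a_y-\delta_y)$, and we divide by $a_y$.
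\end{proof}

\section{Proofs of Theorems \ref{thm:free} and \ref{thm:mono}}\label{sec:bounds}

In each theorem, it suffices to show that the upper bound holds and is attained for every $\omega_0$. The lower bound then holds and is attained because $\PN(\omega_0,y)=1-\PN(\bar\omega_0,y)$. Mixtures of the two extremal distributions give all intermediate values.

To construct joint distributions, regard the points of $[0,1)$ as units and length as mass. Cut $[0,1)$ into intervals of lengths $b_0,\ldots,b_{J-1}$ to define $Y_0$, and hence $\omega_0$. It remains to assign $Y_1$. We use only finite unions of intervals $[s,t)$; such a set has a subset of the same kind with any prescribed smaller mass.

\subsection{Proving Theorem \ref{thm:free}}

\begin{proof}
Clearly $P(\omega_0,Y_1=y)\le\min\{a_y,P(\omega_0)\}$. For equality, give $Y_1=y$ to a set of mass $a_y$ taken as far as possible from $\omega_0$. Divide the remaining units among the levels $j\ne y$, with mass $a_j$ for level $j$.
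\end{proof}

\subsection{Proving the upper bound in Theorem \ref{thm:mono}}

\begin{proof}
Let $0\le k\le y$. By monotonicity, a unit with $Y_1=y$ has either $Y_0<k\le Y_1$ or $k\le Y_0\le y$. By Lemma \ref{lem:cross},
\[
P(\omega_0,\,Y_1=y)\le\delta_k+P(\omega_0,\,k\le Y_0\le y)=m_k(\omega_0).
\]
The left side is also at most $a_y$, so
\begin{equation}\label{eq:upper}
P(\omega_0,\,Y_1=y)\le\min\{a_y,M(\omega_0)\}.
\end{equation}
Dividing by $a_y$ gives the bound.
\end{proof}

\subsection{Proving the sharpness of the upper bound in Theorem \ref{thm:mono}}\label{sec:sharp}

\begin{proof}
We assign $Y_1$ in steps $j=0,\ldots,J-1$. The \emph{pool} at step $j$ consists of the unassigned units with $Y_0\le j$. Step $j$ takes mass $a_j$ from the pool and gives it $Y_1=j$. All units assigned earlier have $Y_0<j$, so the pool has mass
\[
(b_0+\cdots+b_j)-(a_0+\cdots+a_{j-1})=a_j+\delta_{j+1},
\]
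and $\delta_{j+1}\ge0$ by Lemma \ref{lem:cross}. Thus, whichever units we choose, step $j$ is possible and leaves mass $\delta_{j+1}$ in the pool. The result has the required margins and satisfies $Y_0\le Y_1$. We choose the units by the following rule.
\begin{quote}
Before step $y$, take from $\omega_0$ only when the pool has no other units left. At step $y$, take as much from $\omega_0$ as possible. After step $y$, choose freely.
\end{quote}

Let $k-1$ be the last step before $y$ that takes units of $\omega_0$, with $k=0$ if there is none. By the rule, the mass $\delta_k$ left in the pool by step $k-1$ lies entirely in $\omega_0$; for $k=0$ this mass is $\delta_0=0$. The units of $\omega_0$ with $k\le Y_0\le y$ then join the pool, and steps $k,\ldots,y-1$ remove nothing from $\omega_0$. The part of the pool in $\omega_0$ at step $y$ therefore has mass
\[
\delta_k+P(\omega_0,\,k\le Y_0\le y)=m_k(\omega_0).
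\]
Step $y$ takes $\min\{a_y,m_k(\omega_0)\}\ge\min\{a_y,M(\omega_0)\}$ of it, so equality holds in \eqref{eq:upper}.
\end{proof}

Two ingredients of this proof are classical. Its first paragraph reproves, on a finite scale, that stochastically ordered margins admit an ordered coupling \citep{strassen1965}. Looking back to the last time that a stock ran out is the standard way to solve the queueing recursion of \citet{lindley1952}.

\section{Proof of Corollary \ref{cor:cells}}\label{sec:cor}

\begin{proof}
Apply Theorem \ref{thm:mono} to $\omega_0=\{Y_0=y'\}$. Here $m_k(\omega_0)$ equals $\delta_k+b_{y'}$ for $k\le y'$, which is smallest at $k=0$ because $\delta_k\ge0=\delta_0$. It equals $\delta_k$ for $k>y'$. This gives the upper bound in \eqref{eq:cell}.

For the complement, the definition of $\delta_k$ gives
\[
m_k(\bar\omega_0)=P(Y_0\le y)-P(Y_1<k)-b_{y'}\,1(k\le y').
\]
The terms with $y'<k\le y$ are at least $P(Y_1\le y)-P(Y_1<y)=a_y$, so they do not affect the bound. Among the others, the smallest has $k=y'$. This gives the lower bound in \eqref{eq:cell}.

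For $y'=y$, the endpoints in \eqref{eq:cell} are $\max\{0,1-\delta_y/a_y\}$ and $\min\{1,b_y/a_y\}$. Subtracting them from one gives \eqref{eq:neq}.
\end{proof}

\section{A remark on the original sharpness argument}\label{sec:gap}

Sections D.2 and D.3 of \citet{zhang2025} fix some entries of the joint probability matrix and fill in the others by their Lemma S2. That lemma matches row and column sums but does not enforce $Y_0\le Y_1$, and the fixed entries need not have a monotone completion. For example, let $J=3$, $y=2$ and $y'=1$, with both margins uniform. The first construction in their Section D.2 sets $P(Y_1=2,Y_0=0)=1/3$, whereas monotonicity and equal margins force $Y_1=Y_0$ almost surely. Their bounds are nevertheless sharp, as Sections \ref{sec:sharp} and \ref{sec:cor} show.

\begin{thebibliography}{99}

\bibitem[Arnold et~al.(2020)]{arnold2020}
Arnold, S., Molchanov, I., and Ziegel, J.~F. (2020).
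Bivariate distributions with ordered marginals.
\emph{Journal of Multivariate Analysis}, 177:104585.

\bibitem[Chaoge et~al.(2026)]{chaoge2026}
Chaoge, J., Han, K., Liu, F., and Wu, P. (2026).
Probabilities of causation for continuous outcomes: bounds and identification.
arXiv:2605.01883.

\bibitem[C\^ot\'e and Wang(2026)]{cote2026}
C\^ot\'e, B. and Wang, R. (2026).
Probability of worthwhile effect of monotone-response treatments.
arXiv:2607.14414.

\bibitem[Dawid et~al.(2014)]{dawid2014}
Dawid, A.~P., Faigman, D.~L., and Fienberg, S.~E. (2014).
Fitting science into legal contexts: assessing effects of causes or causes of effects?
\emph{Sociological Methods \& Research}, 43:359--390.

\bibitem[Demuru et~al.(2026)]{demuru2026}
Demuru, G., Musio, M., and Dawid, A.~P. (2026).
Bounding the probability of causation for general outcomes, with covariates and mediators.
arXiv:2612.13511.

\bibitem[Hashimoto et~al.(2026)]{hashimoto2026}
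Hashimoto, N., Kawakami, Y., and Tian, J. (2026).
Bounds and identification of joint probabilities of potential outcomes and observed variables under monotonicity assumptions.
arXiv:2602.18762.

\bibitem[Ju and Geng(2010)]{ju2010}
Ju, C. and Geng, Z. (2010).
Criteria for surrogate end points based on causal distributions.
\emph{Journal of the Royal Statistical Society, Series B}, 72:129--142.

\bibitem[Koch and Imai(2026)]{koch2026}
Koch, B. and Imai, K. (2026).
A general framework for identifying the joint potential outcome distribution through support restrictions.
arXiv:2611.31900.

\bibitem[Lindley(1952)]{lindley1952}
Lindley, D.~V. (1952).
The theory of queues with a single server.
\emph{Proceedings of the Cambridge Philosophical Society}, 48:277--289.

\bibitem[Nutz and Wang(2022)]{nutz2022}
Nutz, M. and Wang, R. (2022).
The directional optimal transport.
\emph{Annals of Applied Probability}, 32:1400--1420.

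\bibitem[Pearl(1999)]{pearl1999}
Pearl, J. (1999).
Probabilities of causation: three counterfactual interpretations and their identification.
\emph{Synthese}, 121:93--149.

\bibitem[Strassen(1965)]{strassen1965}
Strassen, V. (1965).
The existence of probability measures with given marginals.
\emph{Annals of Mathematical Statistics}, 36:423--439.

\bibitem[Tian and Pearl(2000)]{tian2000}
Tian, J. and Pearl, J. (2000).
Probabilities of causation: bounds and identification.
\emph{Annals of Mathematics and Artificial Intelligence}, 28:287--313.

\bibitem[Zhang et~al.(2025)]{zhang2025}
Zhang, C., Geng, Z., Li, W., and Ding, P. (2025).
Identifying and bounding the probability of necessity for causes of effects with ordinal outcomes.
\emph{Biometrika}, doi:10.1093/biomet/asaf049. arXiv:2411.01234.

\end{thebibliography}

\end{document}
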